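\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\AW}{\mathcal{AW}}
\newcommand{\id}{\mathrm{id}}
\allowdisplaybreaks

\title{Trajectory inference with sharp H\"older stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how stably a diffusion with gradient drift can be recovered from its time marginals. Suppose that two such diffusions in $\R^d$ have noise level $\sigma$ and that their marginals are within $2$-Wasserstein distance $\eta$. If the potentials have Lipschitz gradients, we prove that the laws of the paths are within $\mathcal{O}\big(\eta+(\sigma\sqrt d)^{1/3}\eta^{2/3}\big)$ in adapted Wasserstein distance. The constant depends neither on the dimension nor on the initial laws. The exponent $\frac23$ improves to $\frac34$ for Lipschitz Hessians, and to $\frac{k+1}{k+2}$ when $k$ derivatives are Lipschitz. For every $d$ and $k$, we identify the modulus of continuity up to constants, jointly in $\eta$, $\sigma$ and the spacing of the snapshots. In particular, recovery is Lipschitz stable without noise, whereas any positive noise destroys Lipschitz stability, even for linear drifts. As applications, we show that the snapshot loss of a fitted model controls the error of its trajectories, and that the probability flow map of a diffusion model with regular scores is Lipschitz in the target distribution.
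\end{abstract}

\section{Introduction}

In single-cell genomics, and in other experiments where measurement is destructive, a population is observed at several times but none of its members is observed twice \citep{weinreb,schiebinger}. Trajectory inference is the problem of recovering the law of the individual paths from these snapshots. The standard model is the stochastic differential equation (SDE)
\begin{equation}\label{eq:model}
dX_t=-\nabla f_t(X_t)\,dt+\sigma\,dW_t,\qquad t\in[0,1],
\end{equation}
where $f_t:\R^d\to\R$ is an unknown potential and the noise level $\sigma$ is known. Some restriction on the drift is necessary, because a rotation can move every particle without changing any marginal. For gradient drifts, \citet{lavenant} show that the marginals determine the law of the paths.

Many algorithms rely on this identifiability. They include neural potentials fitted to the snapshots \citep{hashimoto,yeo}, methods based on the JKO scheme \citep{bunne,terpin}, action matching \citep{neklyudov} and entropy minimisation on path space \citep{lavenant,chizat}. A fitted model never reproduces the marginals exactly. This raises a basic question: \emph{if the marginals are correct up to an error $\eta$, how wrong can the trajectories be?}

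\citet{lavenant} prove that their estimator is consistent, and point out that their theory is not quantitative. Statistical rates have since been obtained for the marginal densities \citep{yao} and for the tangent velocity field of the curve of marginals \citep{velocity}. Identifiability beyond gradient drifts is studied by \citet{nguyen} and \citet{marecek}. The closest results to ours are stability theorems for optimal transport maps \citep{gigli,manole} and for entropic optimal transport \citep{eckstein,carlier,chiarini,divol}. These concern a fixed number of marginals. In trajectory inference the number of marginals grows, the entropic parameter shrinks with the time step, and errors accumulate over the steps.

We answer the question for arbitrary initial laws, uniformly down to zero noise. Let $Y$ solve \eqref{eq:model} with a second potential $\hat f$. Write $P,Q$ for the path laws of $X,Y$, and $\mu_t,\nu_t$ for their marginals.

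\begin{definition}[Matching snapshots]\label{def:match}
Let $\T\subset[0,1]$ be a closed set of observation times containing $0$ and $1$, and let $\delta\ge0$ be the length of its largest gap. For $\eta>0$, the two diffusions have $\eta$-matching snapshots if $W_2(\mu_t,\nu_t)\le\eta$ for every $t\in\T$.
\end{definition}

We measure the error on paths in the adapted Wasserstein distance $\AW$, which is defined in Section~\ref{sec:couplings} and dominates the ordinary Wasserstein distance $\W$. The answer is the modulus
\begin{equation}\label{eq:modulus}
\omega_k(\eta,\sigma):=\sigma^{\frac{k}{k+2}}\,\eta^{\frac{k+1}{k+2}}+\eta\sqrt{\log(e+\sigma/\eta)}.
\end{equation}

\begin{theorem}[Sharp stability of trajectory inference]\label{thm:main}
Let $d,k\ge1$ be integers, $L\ge1$ and $\sigma\in[0,1]$. Suppose that the spatial derivatives of $f_t$ and $\hat f_t$ of orders $1,\dots,k$ are $L$-Lipschitz, and that $\|\nabla f_t-\nabla\hat f_t\|_{L^2(\nu_t)}\le L$, for all $t$. If the snapshots are $\eta$-matching, then
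\[
\AW(P,Q)\le C\big(\omega_k(\eta,\sigma)+\delta\big),
\]
where $C$ depends only on $d$, $k$ and $L$. Conversely, for all $d,k,\sigma,\eta$ and $\T$, there are two diffusions that satisfy these assumptions with $L=1$ and have
\[
\AW(P,Q)\ge c\big(\omega_k(\eta,\sigma)+\delta\big),
\]
where $c>0$ depends only on $k$.
\end{theorem}

The initial laws only need finite second moments. We assume no density bounds, no Poincar\'e inequality, no convexity and no continuity of the drifts in time. We are not aware of an earlier quantitative stability bound for the path law in this setting. Table~\ref{table} lists the resulting orders.

\begin{table}[ht]
\centering
\begin{tabular}{llcl}
\toprule
Noise & Smoothness of the potentials & Path error & Attained in\\
\midrule
None & Lipschitz gradient & $\eta$ & $\W$ and $\AW$\\
\midrule
Any constant matrix & Lipschitz gradient & $\eta^{2/3}$ & $\W$ and $\AW$ (rank-one noise)\\
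\midrule
Isotropic & Lipschitz gradient & $\eta^{2/3}$ & $\AW$\\
 & \ + Lipschitz Hessian & $\eta^{3/4}$ & $\AW$\\
 & \ + Lipschitz derivatives to order $k$ & $\eta^{(k+1)/(k+2)}$ & $\AW$\\
\bottomrule
\end{tabular}
\caption{Worst-case path error as $\eta\to0$, for fixed noise and $\T=[0,1]$.}\label{table}
\end{table}

Section~\ref{sec:notation} fixes the notation and explains where the exponent comes from. Section~\ref{sec:analysis} states the upper bounds and the estimates behind them. Section~\ref{sec:lower} contains the lower bounds and two applications. The remaining proofs are in the appendices.

\section{Notation, definitions and derivation of the exponent}\label{sec:notation}

We write $|\cdot|$ for the Euclidean norm of a vector and the operator norm of a tensor, and $\|\cdot\|_\infty$ for the supremum of this norm over $\R^d$.

\subsection{Assumptions on the drifts}

Our proofs apply to the more general pair of SDEs
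\begin{equation}\label{eq:pair}
dX_t=b_t(X_t)\,dt+\Sigma\,dW_t,\qquad dY_t=\hat b_t(Y_t)\,dt+\Sigma\,dW_t,
\end{equation}
where $\Sigma$ is a constant, possibly rectangular, matrix with Frobenius norm $\varsigma$. Throughout, the initial laws have finite second moments, and the drifts are jointly measurable with $b_t(0)$ and $\hat b_t(0)$ bounded in $t$. For some $L\ge1$ and all $t$, we assume that
\begin{gather}
b_t\text{ and }\hat b_t\text{ are $L$-Lipschitz},\tag{A.1}\label{A1}\\
b_t-\hat b_t=\nabla\varphi_t\text{ for some function }\varphi_t\text{ with }\varphi_t(0)=0.\tag{A.2}\label{A2}
\end{gather}
Thus the drifts may share a component that is not a gradient. For the higher exponents, we also assume that
\begin{equation}
\Sigma=\sigma I_d\text{ with }\sigma\in[0,1],\quad\text{and}\quad\nabla^jb_t,\ \nabla^j\hat b_t\text{ are $L$-Lipschitz for }0\le j\le k-1.\tag{A.3}\label{A3}
\end{equation}
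The letter $C$ denotes a constant that may change from line to line. It depends only on $L$, except in statements that use \eqref{A3}, where it may also depend on $d$ and $k$.

\subsection{Probability notation}

For a random vector or tensor $V$, we set $\|V\|:=(\E|V|^2)^{1/2}$. We write $W_2(U,V)$ for the $2$-Wasserstein distance between the laws of $U$ and $V$. The following two quantities are finite under our assumptions:
\[
B:=\sup_{t\in[0,1]}\|b_t-\hat b_t\|_{L^2(\nu_t)},\qquad J(t):=\int\varphi_t\,d(\mu_t-\nu_t).
\]
We denote by $\Phi_{r,t}$ and $\Psi_{r,t}$ the flows of the ODEs $\dot x=b_t(x)$ and $\dot y=\hat b_t(y)$ from time $r$ to time $t$. Both orders of $r$ and $t$ are allowed, so $\Psi_{t,r}=\Psi_{r,t}^{-1}$.

\subsection{Couplings and Wasserstein distances}\label{sec:couplings}

The ordinary Wasserstein distance between the path laws is
\begin{equation}\label{eq:W}
\W(P,Q):=\inf\,\sup_{t\in[0,1]}\|X_t-Y_t\|,
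\end{equation}
with the infimum over all couplings of $P$ and $Q$. It controls the $2$-Wasserstein distances on $L^2([0,1];\R^d)$ and between finite-dimensional distributions.

A coupling is \emph{adapted} if $X$ and $Y$ are driven by Brownian motions $W$ and $W'$ of a common filtration, and their initial values are measurable at the initial time. It is \emph{synchronous} if also $W=W'$. Restricting \eqref{eq:W} to adapted couplings defines $\AW(P,Q)$. Distances of this kind are studied by \citet{bionnadal} and \citet{backhoff}. They suit trajectory inference because they compare predictions of the future given the past.

\begin{remark}
There is no analogous bound in relative entropy. For $d=1$, $\hat b=0$, $b_t=\cos(nt)$ and equal initial laws, the marginals are within $1/n$. By the Cameron--Martin formula, the relative entropy of the path laws tends to $1/(4\sigma^2)$.
\end{remark}

\subsection{Definition of the global and local errors}

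\begin{definition}\label{def:errors}
The global error is $D(t):=\|X_t-Y_t\|$, where $X$ and $Y$ are coupled synchronously on $[0,1]$, starting from an optimal coupling of $\mu_0$ and $\nu_0$.

A window is an interval $[s,s+h]$ with both endpoints in $\T$. Its local error is $\ell(t):=\|X_t-Y_t\|$, where now $X$ and $Y$ are coupled synchronously on the window, starting from an optimal coupling of $\mu_s$ and $\nu_s$.
\end{definition}

In both cases $X_t\sim\mu_t$ and $Y_t\sim\nu_t$. Moreover $\W(P,Q)\le\AW(P,Q)\le\sup_tD(t)$.

\subsection{Derivation of the exponent}

The following heuristic is not used in the proofs. Suppose that $b-\hat b$ oscillates in space with wavelength $\lambda$. By \eqref{A3}, its amplitude is at most of order $\lambda^k$. A particle diffuses across one wavelength in time $h=\lambda^2/\sigma^2$, during which the drift error displaces it by $\lambda^kh$. The marginals register only the most recent displacement, so $\eta\approx\sigma^kh^{1+k/2}$. The particle itself collects $1/h$ displacements with random signs. Its error is therefore $\eta/\sqrt h$, which is the first term of \eqref{eq:modulus}.

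The logarithmic term comes from small times. A population that starts at a point can lose a further $\eta^2$ in squared error on each dyadic time interval.

\section{Stability analysis}\label{sec:analysis}

The upper bound in Theorem~\ref{thm:main} is a special case of the following result.

\begin{theorem}[Global error bounds]\label{thm:global}
Assume \eqref{A1} and \eqref{A2}, and that the snapshots are $\eta$-matching. Then
\begin{equation}\label{eq:global1}
\sup_{t\in[0,1]}D(t)\le C\big(\eta+\varsigma^{1/3}\eta^{2/3}+(B+\varsigma)\delta\big),
\end{equation}
where $C$ depends only on $L$. If \eqref{A3} also holds, then
\begin{equation}\label{eq:globalk}
\sup_{t\in[0,1]}D(t)\le C\big(\omega_k(\eta,\sigma)+(B+\sigma)\delta\big),
\end{equation}
where $C$ depends only on $d$, $k$ and $L$.
\end{theorem}

We prove this in Appendix~\ref{app:global}. The argument has four steps.
\begin{itemize}
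\item The squared distance between $X$ and $Y$ grows at nearly the same rate for every synchronous coupling. It follows that local errors add in square.
\item For two deterministic flows whose velocities differ by a gradient, following both flows from the same point gives a nearly optimal coupling.
\item On a short window, we compare each diffusion with its deterministic flow. This bounds the local error by $\eta$ and a term caused by the noise.
\item We choose the windows to balance these two contributions.
\end{itemize}

\subsection{Accumulation of local errors}

\begin{theorem}[Energy estimate]\label{thm:energy}
Assume \eqref{A1} and \eqref{A2}. For any synchronous coupling on $[s,t]$ with $X_s\sim\mu_s$ and $Y_s\sim\nu_s$,
\begin{equation}\label{eq:energy}
\|X_t-Y_t\|^2-\|X_s-Y_s\|^2=2\int_s^tJ(r)\,dr+R,\qquad|R|\le4L\int_s^t\|X_r-Y_r\|^2\,dr.
\end{equation}
For an adapted coupling, the same holds with $\ge$ in place of the equality.
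\end{theorem}

For optimal couplings, this is the computation behind the evolution variational inequality of \citet{ags}. We apply it to two different couplings and subtract. The term $J$ cancels because it depends only on the marginals.

\begin{theorem}[Local errors add in square]\label{thm:accumulate}
Assume \eqref{A1} and \eqref{A2}. Let $0=s_0<\dots<s_N=1$ belong to $\T$, and let $\ell_n$ be the local error of $[s_n,s_{n+1}]$. Then
\[
\sup_tD(t)^2\le e^{4L}\Big(D(0)^2+\sum_{n=0}^{N-1}\ell_n(s_{n+1})^2+(1+4L)\max_n\sup_t\ell_n(t)^2\Big).
\]
\end{theorem}

A similar gain over the triangle inequality appears in the mean-square analysis of numerical methods \citep{milstein}. There it requires the local errors to have small conditional means. Here the gradient structure takes the place of that condition. Both theorems are proved in Appendix~\ref{app:energy}.

\subsection{Near optimality of deterministic flows}

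\begin{theorem}[Deterministic flows]\label{thm:flows}
Assume \eqref{A1} and \eqref{A2}, and let $0\le t-s\le1/(8L)$. For a square integrable random vector $\xi$, set $u(r):=\|\Phi_{s,r}(\xi)-\Psi_{s,r}(\xi)\|$. Then
\[
u(t)\le W_2\big(\Phi_{s,t}(\xi),\Psi_{s,t}(\xi)\big)+7L\int_s^tu(r)\,dr.
\]
\end{theorem}

This is a nonlinear counterpart of the fact that Wasserstein tangent spaces turn at bounded speed along a Lipschitz flow \citep{ambrosiogigli}. We give a direct proof in Appendix~\ref{app:energy}.

\subsection{Local error estimates}

\begin{theorem}[Local error bounds]\label{thm:local}
Assume \eqref{A1} and \eqref{A2}, and that the snapshots are $\eta$-matching. On any window $[s,s+h]$ with $Lh\le1/8$,
\begin{equation}\label{eq:local1}
\ell(s+h)\le C\big(\eta+\varsigma h^{3/2}+hB\delta\big).
\end{equation}
Suppose also that \eqref{A3} holds with $k\ge2$ and $\sigma>0$, and that the drifts are smooth in $(t,x)$. There is $K\ge8L$, depending only on $d$, $k$ and $L$, such that on any window with $Kh\le s$,
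\begin{equation}\label{eq:localk}
\ell(s+h)\le C\big(\eta+\sigma^kh^{1+k/2}+\sqrt h\,(B+\sigma)\delta\big).
\end{equation}
In both cases, $\sup_t\ell(t)$ satisfies the same bound with $CB\delta$ added.
\end{theorem}

The proof is in Appendix~\ref{app:local}, and the qualitative smoothness assumption is removed in Appendix~\ref{app:global}. For \eqref{eq:local1}, we replace the noise on the window by one initial jump and then solve an ODE. This is the simplest form of the shifted ODE approximations of \citet{foster} and \citet{scott}. For \eqref{eq:localk}, we use a change of variables in the spirit of \citet{zvonkin}. The resulting It\^o terms are controlled by an inverse inequality that holds for every initial law.

\section{Lower bounds and applications}\label{sec:lower}

\subsection{Optimality of the modulus}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $k\ge1$, $\sigma\in[0,1]$, $\eta>0$ and $\T$ be given. In each case below, there are gradient drifts and initial laws with $\eta$-matching snapshots, $B\le1$, and $1$-Lipschitz derivatives $\nabla^jb_t,\nabla^j\hat b_t$ for $0\le j\le k-1$, such that the stated bound holds. The constant $c>0$ depends only on $k$.
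\begin{enumerate}
\item[(i)] For any $d\ge1$ and $\Sigma=\sigma I_d$: $\ \AW(P,Q)\ge c\,(\omega_k(\eta,\sigma)+\delta)$.
\item[(ii)] For $d=2$ and $\Sigma=\sigma(1,1)^\top$: $\ \W(P,Q)\ge c\,(\omega_k(\eta,\sigma)+\delta)$.
\end{enumerate}
\end{theorem}

Part (i) completes Theorem~\ref{thm:main}. Part (ii) with $k=1$ shows that \eqref{eq:global1} is optimal even for the ordinary distance. The examples are given in Appendix~\ref{app:lower}. The power term is attained by stationary Langevin diffusions, and the logarithmic term by linear drifts.

\subsection{Certifying a fitted model}

Suppose that $X$ is the true process, $Y$ is a fitted model and $\tilde\mu_t$, $t\in\T$, are empirical snapshots. Let $P_{r,t}$ and $Q_{r,t}$ be the transition kernels of $X$ and $Y$.

\begin{corollary}
Assume \eqref{A1} and \eqref{A2}, and let $\eta>0$ satisfy
\[
\eta\ge\max_{t\in\T}W_2(\nu_t,\tilde\mu_t)+\max_{t\in\T}W_2(\tilde\mu_t,\mu_t).
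\]
Then, for all $r\le t$,
\[
\Big(\int W_2^2\big(P_{r,t}(x,\cdot),Q_{r,t}(x,\cdot)\big)\,\mu_r(dx)\Big)^{1/2}\le C\big(\eta+\varsigma^{1/3}\eta^{2/3}+(B+\varsigma)\delta\big).
\]
Under \eqref{A3}, the right side may be replaced by that of \eqref{eq:globalk}.
\end{corollary}

\begin{proof}
The snapshots are $\eta$-matching by the triangle inequality. In the coupling that defines $D$, restart $Y$ from $X_r$ at time $r$ and call the result $Y'$. The left side is at most $\|X_t-Y'_t\|\le D(t)+e^LD(r)$. Now apply Theorem~\ref{thm:global}.
\end{proof}

The two terms in $\eta$ are the training loss and the sampling error of the snapshots. The bound is deterministic. It therefore holds simultaneously for all models that satisfy the assumptions, however they were trained.

\subsection{Stability of the probability flow map}

Let $\gamma=\mathcal N(0,I_d)$. For a law $p$ with finite second moment, let $p_t$ be the law of $Z_t$, where $dZ_t=-Z_t\,dt+\sqrt2\,dW_t$ and $Z_0\sim p$. The probability flow ODE $\dot x=-\nabla\log(dp_t/d\gamma)(x)$ has marginals $p_t$. Let $S^p_T$ be its flow from time $T$ back to time $0$. A deterministic diffusion sampler applies this map to Gaussian noise, and its limit as $T\to\infty$ is the map of \citet{kimmilman}.

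\begin{corollary}
Suppose that $\|\nabla^2\log(dp_t/d\gamma)\|_\infty$ and $\|\nabla^2\log(dq_t/d\gamma)\|_\infty$ are at most $2Le^{-2t}$ for all $t\ge0$. Then, with $C$ depending only on $L$,
\[
\|S^p_T-S^q_T\|_{L^2(\gamma)}\le C\Big(W_2(p,q)+e^{-T}\big(W_2(p,\gamma)+W_2(q,\gamma)\big)\Big).
\]
\end{corollary}

\begin{proof}
In the time variable $r=e^{-2t}\in[e^{-2T},1]$, both velocities are $L$-Lipschitz gradients. Extend them by zero to $r\in[0,1]$ and start both flows from $\gamma$. The marginals of the first flow are within $e^LW_2(p_T,\gamma)\le e^{L-T}W_2(p,\gamma)$ of $p_t$, and likewise for the second. Since $W_2(p_t,q_t)\le W_2(p,q)$, the claim follows from \eqref{eq:global1} with $\varsigma=\delta=0$.
\end{proof}

\citet{chewi} prove stability of this map in terms of the relative Fisher information. The corollary gives a bound in $W_2$ when both targets have regular scores.

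\section{Conclusion and future work}

We have determined the modulus of continuity of the map from the snapshots of a gradient diffusion to its path law. Without noise, the map is Lipschitz. With isotropic noise and $k$ Lipschitz derivatives, its H\"older exponent in the adapted distance is exactly $\frac{k+1}{k+2}$.

Three questions remain. First, for isotropic noise our sharpness result concerns the adapted distance. The upper bounds also hold for $\W$, but we do not know whether they can be improved there. Second, we require both drifts to be Lipschitz. The results therefore cover smooth fitted potentials, but do not directly give a rate for the unconstrained entropy minimiser of \citet{lavenant}. Finally, two underdamped Langevin diffusions with different forces do not satisfy \eqref{A2} in general. It would be interesting to find the corresponding exponent.

\appendix

\section{Preliminary theorems}\label{app:prelim}

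We begin with some consequences of Gr\"onwall's inequality.

\begin{theorem}\label{thm:basic}
Assume \eqref{A1}. The flows $\Phi_{r,t}$ and $\Psi_{r,t}$ are $e^{L|t-r|}$-Lipschitz. For $r\le t$,
\begin{equation}\label{eq:noiseflow}
\big|Y_t-\Psi_{r,t}(Y_r)-\Sigma(W_t-W_r)\big|\le Le^L(t-r)\sup_{q\in[r,t]}|\Sigma(W_q-W_r)|.
\end{equation}
If the snapshots are $\eta$-matching, then for all $t\in[0,1]$,
\begin{equation}\label{eq:crude}
W_2(\mu_t,\nu_t)\le e^L(\eta+B\delta),\qquad D(t)\le e^L(\eta+B).
\end{equation}
If \eqref{A3} holds and the drifts are smooth, then for all $r,t\in[0,1]$ and $1\le j\le k$,
\begin{equation}\label{eq:flowderiv}
\|\nabla^j(\Phi_{r,t}-\id)\|_\infty+\|\nabla^j(\Psi_{r,t}-\id)\|_\infty\le C|t-r|.
\end{equation}
\end{theorem}

\begin{proof}
The Lipschitz bound is standard. Put $N_q=\Sigma(W_q-W_r)$ and $V_q=Y_q-\Psi_{r,q}(Y_r)-N_q$. Then $|V_t|\le L\int_r^t(|V_q|+|N_q|)\,dq$, which gives \eqref{eq:noiseflow}.

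In a synchronous coupling, $X-Y$ is absolutely continuous and its derivative has norm at most $L|X_t-Y_t|+|(b_t-\hat b_t)(Y_t)|$. Hence
\[
\|X_t-Y_t\|\le e^L\big(\|X_r-Y_r\|+B(t-r)\big).
\]
Starting from an optimal coupling at the last point $r\le t$ of $\T$ gives the first bound in \eqref{eq:crude}. Starting at $r=0$ gives the second.

Finally, $\nabla^j(\Phi_{r,t}-\id)$ vanishes at $t=r$ and solves a linear ODE in $t$ with coefficient $\nabla b_t$. The forcing is a polynomial in the derivatives of $b_t$ of orders $1,\dots,j$ and those of $\Phi_{r,t}$ of orders $1,\dots,j-1$. Induction on $j$, and the same argument for $\Psi$, give \eqref{eq:flowderiv}.
\end{proof}

The next theorem uses the noise to bound the derivatives of a function by its values.

\begin{theorem}[Inverse inequality]\label{thm:inverse}
Assume \eqref{A1} and \eqref{A3} with $\sigma>0$. There is $\theta_0\in(0,1]$, depending only on $d$, $k$ and $L$, with the following property. Let $0<\theta\le\min(t,\theta_0)$, and let $g\in C^k(\R^d;\R^d)$ have bounded $k$-th derivative. Then, for $1\le j\le k$,
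\[
(\sigma\sqrt\theta)^j\,\|\nabla^jg(Y_t)\|\le C\Big(\|g(Y_t)\|+(\sigma\sqrt\theta)^k\,\|\nabla^kg\|_\infty\Big).
\]
\end{theorem}

\begin{proof}
It suffices to prove the bound conditionally on $Y_{t-\theta}=y$, with constants independent of $y$. Put $y_0=\Psi_{t-\theta,t}(y)$ and $\Lambda=\sigma\sqrt\theta$. By \eqref{eq:noiseflow}, we have $Y_t=y_0+\Lambda V$ with $V=N+R$. Here $N\sim\mathcal N(0,I_d)$, and $(\E|R|^m)^{1/m}\le C\theta$ for all $1\le m\le4k$.

Let $\pi$ be a polynomial map of degree at most $k-1$, and let $[\pi]$ be the Euclidean norm of its coefficients. By the equivalence of norms in finite dimension, $\|\pi(N)\|\ge c_1[\pi]$ with $c_1=c_1(d,k)>0$. The mean value theorem and H\"older's inequality give $\|\pi(V)-\pi(N)\|\le C\theta[\pi]$. If $\theta_0$ is small enough, it follows that
\[
\|\nabla^j\pi(V)\|\le C[\pi]\le C\|\pi(V)\|.
\]

Let $\pi$ be the Taylor polynomial of degree $k-1$ of $v\mapsto g(y_0+\Lambda v)$ at $0$. For $0\le j\le k$, the $j$-th derivative of the remainder is at most $\Lambda^k\|\nabla^kg\|_\infty|v|^{k-j}$. Since the moments of $V$ are bounded, the claim follows from the triangle inequality.
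\end{proof}

\section{The energy estimate and deterministic flows}\label{app:energy}

Since $\nabla\varphi_t$ is $2L$-Lipschitz, for all $x,y\in\R^d$,
\begin{equation}\label{eq:taylor}
\big|\langle x-y,\nabla\varphi_t(y)\rangle-\varphi_t(x)+\varphi_t(y)\big|\le L|x-y|^2.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:energy}]
For an adapted coupling, It\^o's formula gives
\[
\|X_t-Y_t\|^2-\|X_s-Y_s\|^2=2\int_s^t\E\big\langle X_r-Y_r,\,b_r(X_r)-\hat b_r(Y_r)\big\rangle\,dr+\|M_t-M_s\|^2,
\]
where $M=\Sigma(W-W')$. The last term is non-negative, and it vanishes for a synchronous coupling. Write
\[
b_r(X_r)-\hat b_r(Y_r)=\big(b_r(X_r)-b_r(Y_r)\big)+\nabla\varphi_r(Y_r).
\]
By \eqref{A1} and \eqref{eq:taylor}, the integrand differs from $\E[\varphi_r(X_r)-\varphi_r(Y_r)]=J(r)$ by at most $2L\|X_r-Y_r\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:accumulate}]
Apply \eqref{eq:energy} to the local coupling on $[s_n,s_{n+1}]$. For $t$ in this window,
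\[
2\int_{s_n}^tJ(r)\,dr\le\ell_n(t)^2+4L\int_{s_n}^t\ell_n(r)^2\,dr.
\]
Summing over the windows gives, for every $t\in[0,1]$,
\[
2\int_0^tJ(r)\,dr\le\sum_n\ell_n(s_{n+1})^2+(1+4L)\max_n\sup_r\ell_n(r)^2.
\]
For the global coupling, \eqref{eq:energy} gives $D(t)^2\le D(0)^2+2\int_0^tJ+4L\int_0^tD^2$. Gr\"onwall's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flows}]
The statement depends only on the law of $\xi$, and the flows are homeomorphisms. We may therefore assume that there is $\zeta$, with the same law as $\xi$, such that $(\Phi_{s,t}(\zeta),\Psi_{s,t}(\xi))$ is an optimal coupling. Define
\[
x_r=\Phi_{s,r}(\xi),\qquad y_r=\Psi_{s,r}(\xi),\qquad z_r=\Phi_{s,r}(\zeta),
\]
and put $\rho=\|z_t-x_t\|$ and $\Gamma(r)=\E\langle z_r-x_r,x_r-y_r\rangle$. Then $\Gamma(s)=0$. Optimality gives $\|z_t-y_t\|^2\le\|x_t-y_t\|^2$, which expands to
\[
\rho^2\le-2\Gamma(t).
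\]
For almost every $r$,
\begin{align*}
\Gamma'(r)={}&\E\big\langle b_r(z_r)-b_r(x_r),x_r-y_r\big\rangle+\E\big\langle z_r-x_r,\hat b_r(x_r)-\hat b_r(y_r)\big\rangle\\
&+\E\big\langle z_r-x_r,\nabla\varphi_r(x_r)\big\rangle.
\end{align*}
Each of the first two terms is at most $L\|z_r-x_r\|u(r)$ in absolute value. Since $z_r$ and $x_r$ have the same law, \eqref{eq:taylor} bounds the third by $L\|z_r-x_r\|^2$. Running the flow backwards gives $\|z_r-x_r\|\le e^{1/8}\rho$. Therefore
\[
\rho^2\le4e^{1/8}L\rho\int_s^tu(r)\,dr+\tfrac14e^{1/4}\rho^2,
\]
and so $\rho\le7L\int_s^tu$. The result follows from $u(t)\le\|z_t-y_t\|+\rho$.
\end{proof}

\section{Local error bounds}\label{app:local}

This appendix proves Theorem~\ref{thm:local}. Fix a window $I=[s,s+h]$ with $Lh\le1/8$, and let $(X,Y)$ be its local coupling, so that $\|X_s-Y_s\|\le\eta$. In both parts of the proof, we establish an inequality of the form
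\begin{equation}\label{eq:form}
\ell(t)\le W_2(\mu_t,\nu_t)+CE+7L\int_s^t\ell(r)\,dr,\qquad t\in I,
\end{equation}
for a suitable number $E\ge\eta$. By \eqref{eq:crude} and Gr\"onwall's inequality, this implies the first of the bounds
\begin{equation}\label{eq:consequence}
\sup_{t\in I}\ell(t)\le C(E+B\delta),\qquad\sup_{t\in I\cap\T}\ell(t)\le C(E+hB\delta).
\end{equation}
The second follows by substituting the first into \eqref{eq:form}.

\begin{proof}[Proof of \eqref{eq:local1}]
Let $E=\eta+\varsigma h^{3/2}$ and fix $t\in I$. For $r\in[s,t]$, define
\[
\tilde X_r=X_r+\Sigma(W_t-W_r),\qquad\tilde Y_r=Y_r+\Sigma(W_t-W_r),\qquad\xi=\tilde Y_s.
\]
Then $\tilde X_r=\tilde X_s+\int_s^rb_q(X_q)\,dq$ and $\|\tilde X_q-X_q\|\le\varsigma\sqrt h$, and the same holds for $\tilde Y$ with drift $\hat b$. Also $\|\tilde X_s-\xi\|\le\eta$. Gr\"onwall's inequality gives
\[
\|\tilde X_r-\Phi_{s,r}(\xi)\|+\|\tilde Y_r-\Psi_{s,r}(\xi)\|\le CE,\qquad r\in[s,t].
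\]
Let $u$ be as in Theorem~\ref{thm:flows}. Since $\tilde X_r-\tilde Y_r=X_r-Y_r$, we have $|u(r)-\ell(r)|\le CE$. Since $\tilde X_t=X_t$ and $\tilde Y_t=Y_t$, we have
\[
W_2\big(\Phi_{s,t}(\xi),\Psi_{s,t}(\xi)\big)\le W_2(\mu_t,\nu_t)+CE.
\]
Theorem~\ref{thm:flows} now gives \eqref{eq:form}, and \eqref{eq:consequence} gives both claimed bounds.
\end{proof}

\begin{proof}[Proof of \eqref{eq:localk}]
For $t\in I$, let $T_t=\Phi_{s,t}\circ\Psi_{t,s}$ and $g_t=T_t-\id$. By \eqref{eq:flowderiv} and the chain rule,
\begin{equation}\label{eq:gderiv}
\|\nabla^jg_t\|_\infty\le Ch,\qquad1\le j\le k.
\end{equation}
Put $\lambda=\sigma\sqrt h\le1$ and
\[
S(t)=\sum_{j=1}^k\lambda^j\|\nabla^jg_t(Y_t)\|,\qquad E=\eta+\lambda^kh+\sup_{t\in I}S(t).
\]
The number $E$ is finite by \eqref{eq:gderiv}. We first prove \eqref{eq:form} and then bound $E$.

\medskip\noindent\emph{Step 1: change of variables.}
Differentiating $T_t\circ\Psi_{s,t}=\Phi_{s,t}$ in time gives $\partial_tT_t+\nabla T_t\,\hat b_t=b_t\circ T_t$. By It\^o's formula, $Z_t=T_t(Y_t)$ satisfies $Z_s=Y_s$ and
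\[
dZ_t=b_t(Z_t)\,dt+\sigma\,dW_t+\sigma\nabla g_t(Y_t)\,dW_t+\tfrac12\sigma^2\Delta g_t(Y_t)\,dt.
\]
The integrals of the last two terms have norms at most $C\lambda\sup_r\|\nabla g_r(Y_r)\|$ and $C\lambda^2\sup_r\|\nabla^2g_r(Y_r)\|$. Both are at most $CE$, since $k\ge2$. Gr\"onwall's inequality and the identity $Z_t-Y_t=g_t(Y_t)$ give
\begin{equation}\label{eq:XZ}
\|X_t-Z_t\|\le CE,\qquad\big|\,\ell(t)-\|g_t(Y_t)\|\,\big|\le CE.
\end{equation}

\medskip\noindent\emph{Step 2: transport to an earlier time.}
For $r\le t$ in $I$, let $U_{r,t}=\Psi_{t,r}(Y_t)$. By \eqref{eq:noiseflow} and the Lipschitz bound for $\Psi_{t,r}$,
\[
|U_{r,t}-Y_r|\le\chi:=C\sigma\sup_{q\in[r,t]}|W_q-W_r|.
\]
The variable $\chi$ is independent of $Y_r$, and $\|\chi^m\|\le C\lambda^m$ for $0\le m\le k$. For $0\le j\le k$, Taylor's theorem and \eqref{eq:gderiv} give
\[
|\nabla^jg_r(U_{r,t})-\nabla^jg_r(Y_r)|\le\sum_{m=j+1}^{k-1}|\nabla^mg_r(Y_r)|\,\chi^{m-j}+Ch\,\chi^{k-j}.
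\]
Taking norms and using the independence, we obtain
\begin{equation}\label{eq:transfer}
\lambda^j\,\|\nabla^jg_r(U_{r,t})-\nabla^jg_r(Y_r)\|\le C\big(S(r)+\lambda^kh\big),\qquad0\le j\le k.
\end{equation}

\medskip\noindent\emph{Step 3: comparison with the optimal coupling.}
Fix $t\in I$ and apply Theorem~\ref{thm:flows} to $\xi=\Psi_{t,s}(Y_t)$. For this choice, $\Psi_{s,r}(\xi)=U_{r,t}$ and $\Phi_{s,r}(\xi)=T_r(U_{r,t})$, so $u(r)=\|g_r(U_{r,t})\|$. By \eqref{eq:XZ} and \eqref{eq:transfer} with $j=0$, we have $|u(r)-\ell(r)|\le CE$. At time $t$ the two flows reach $Z_t$ and $Y_t$, and $W_2(Z_t,Y_t)\le W_2(\mu_t,\nu_t)+CE$. This proves \eqref{eq:form}, and hence \eqref{eq:consequence}.

\medskip\noindent\emph{Step 4: the bound on $E$.}
Let $\kappa\ge1$ be a constant to be chosen, and suppose that $\kappa h\le\min(s,\theta_0)$. For $r\in I\cap\T$, equations \eqref{eq:consequence} and \eqref{eq:XZ} give $\|g_r(Y_r)\|\le C(E+hB\delta)$. Theorem~\ref{thm:inverse} concerns only the law $\nu_r$, so we may apply it with $\theta=\kappa h$. Together with \eqref{eq:gderiv}, it gives
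\begin{equation}\label{eq:Ssnap}
S(r)\le C\kappa^{-1/2}\big(E+hB\delta+\kappa^{k/2}\lambda^kh\big),\qquad r\in I\cap\T.
\end{equation}

Now let $t\in I$ be arbitrary, and let $r$ be the last point of $\T$ in $[s,t]$. Then $t-r\le\delta$ and $T_t=\Phi_{r,t}\circ T_r\circ\Psi_{t,r}$. By \eqref{eq:flowderiv}, the first derivatives of the inner and outer flows are $I_d+\mathcal O(\delta)$, and their higher derivatives are $\mathcal O(\delta)$. The chain rule therefore gives
\[
\big|\nabla^jg_t(y)-(\nabla^jg_r)(\Psi_{t,r}(y))\big|\le C\delta,\qquad y\in\R^d,\quad1\le j\le k.
\]
Taking $y=Y_t$ and using \eqref{eq:transfer}, we find $S(t)\le C(S(r)+\lambda^kh+\lambda\delta)$. Combined with \eqref{eq:Ssnap}, this yields
\[
E\le\eta+C_1\kappa^{-1/2}E+C_1\big(hB\delta+\kappa^{k/2}\lambda^kh+\lambda\delta\big),
\]
where $C_1\ge1$ does not depend on $\kappa$.

Choose $\kappa=4C_1^2$ and $K=\max(8L,\kappa/\theta_0)$. The condition $Kh\le s$ then implies both $Lh\le1/8$ and $\kappa h\le\min(s,\theta_0)$. Absorbing $E/2$ into the left side gives
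\[
E\le C\big(\eta+\sigma^kh^{1+k/2}+\sqrt h\,(B+\sigma)\delta\big).
\]
Both claimed bounds now follow from \eqref{eq:consequence}.
\end{proof}

\section{Global error bounds}\label{app:global}

We now prove Theorem~\ref{thm:global}. If $\delta$ exceeds a fixed positive constant, both bounds follow from \eqref{eq:crude}. We may therefore assume that $\delta$ is small. For $t\ge0$, let $\lceil t\rceil_\T$ be the first point of $\T$ at or after $\min(t,1)$. It satisfies $\lceil t\rceil_\T\le t+\delta$.

\begin{proof}[Proof of \eqref{eq:global1}]
Assume that $\delta\le1/(16L)$, and put
\[
\tau=\min\big\{1/(16L),\,(\eta/\varsigma)^{2/3}\big\},
\]
with the first value if $\varsigma=0$. Let $s_0=0$ and $s_{n+1}=\lceil s_n+\tau\rceil_\T$, until $s_N=1$. Then $N\le2/\tau$. The lengths $h_n=s_{n+1}-s_n$ sum to one and satisfy $h_n\le\tau+\delta\le1/(8L)$. Theorems~\ref{thm:accumulate} and~\ref{thm:local} give
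\[
\sup_tD(t)^2\le C\Big(N\eta^2+\varsigma^2\sum_nh_n^3+B^2\delta^2\Big)\le C\Big(\frac{\eta^2}{\tau}+\varsigma^2(\tau+\delta)^2+B^2\delta^2\Big).
\]
Substituting the value of $\tau$ proves \eqref{eq:global1}.
\end{proof}

\begin{proof}[Proof of \eqref{eq:globalk}]
If $k=1$ or $\sigma=0$, the claim follows from \eqref{eq:global1}. Suppose that $k\ge2$ and $\sigma>0$.

We first reduce to smooth drifts. Extend both drifts constantly in time outside $[0,1]$, and convolve them with the same mollifier in $(t,x)$. This preserves \eqref{A1}--\eqref{A3}. For almost every $t$, the mollified drifts converge at all rational points, and hence everywhere, because they are uniformly Lipschitz. By dominated convergence and Gr\"onwall's inequality, the solutions with the same initial values and noise converge in $\sup_t\|\cdot\|$. Thus $D$ converges uniformly, and $\eta$ increases by $o(1)$. The quantity $B$ also increases by at most $o(1)$, since $t\mapsto\nu_t$ is uniformly continuous in $W_2$. It therefore suffices to treat smooth drifts.

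Let $K$ be as in Theorem~\ref{thm:local}, and assume that $(2K+1)\delta\le1/(16L)$. Put
\[
\tau_0=\min\big\{1/(16L),\,(\eta/\sigma)^{2/3}\big\},\qquad\tau=\min\big\{1,\,(\eta/\sigma^k)^{2/(k+2)}\big\}.
\]
Define $s_0=0$, $s_1=\lceil\tau_0+2K\delta\rceil_\T$ and
\[
s_{n+1}=\Big\lceil s_n+\frac{\min(s_n,\tau)}{2K}\Big\rceil_\T,\qquad n\ge1,
\]
until $s_N=1$.

The first window has length at most $\tau_0+(2K+1)\delta\le1/(8L)$. By the first part of Theorem~\ref{thm:local}, its local error is at most $C(\eta+(B+\sigma)\delta)$ throughout.

For $n\ge1$ we have $s_n\ge2K\delta$, so $h_n\le s_n/(2K)+\delta\le s_n/K$. Hence \eqref{eq:localk} applies to these windows, and also $h_n\le\tau+\delta$. Apart from the last step, $s_n$ grows by a factor of at least $1+1/(2K)$ while it is below $\tau$, and by at least $\tau/(2K)$ afterwards. Therefore
\[
N\le C\big(\log(e+\sigma/\eta)+1/\tau\big).
\]
Since $\sum_nh_n=1$, Theorem~\ref{thm:accumulate} gives
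\[
\sup_tD(t)^2\le C\Big(\eta^2\log(e+\sigma/\eta)+\frac{\eta^2}{\tau}+\sigma^{2k}(\tau+\delta)^{k+1}+(B+\sigma)^2\delta^2\Big).
\]
By the choice of $\tau$, both $\eta^2/\tau$ and $\sigma^{2k}\tau^{k+1}$ are at most $\omega_k(\eta,\sigma)^2$. Finally, $\sigma^{2k}\delta^{k+1}\le\sigma^2\delta^2$. This proves \eqref{eq:globalk}.
\end{proof}

\section{Lower bounds}\label{app:lower}

When $L=1$, the adapted case of Theorem~\ref{thm:energy} gives
\begin{equation}\label{eq:lowerJ}
\AW(P,Q)^2\ge\frac25\int_0^1J(t)\,dt.
\end{equation}
We also use the inequality of \citet{peyre}: for probability measures $\mu$ and $\nu$,
\begin{equation}\label{eq:peyre}
W_2(\mu,\nu)\le2\sup\Big\{\int F\,d(\mu-\nu)\;:\;\int|\nabla F|^2\,d\nu\le1\Big\}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
We give four examples in dimension one, where every drift is a gradient. For $d>1$, append coordinates that start at zero and have zero drift in both models. This changes neither $J$, nor $B$, nor the distances between the marginals.

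\medskip\noindent\emph{The term $\eta$.}
Take zero drifts, $X_0=\eta$ and $Y_0=0$. Then $W_2(\mu_t,\nu_t)=\eta$ for all $t$, so $\AW(P,Q)\ge\eta$.

\medskip\noindent\emph{The term $\delta$.}
Take $X_0=Y_0=0$ and $\hat b=0$. Let $b_t=1$ on the first half of a largest gap of $\T$, let $b_t=-1$ on the second half, and let $b_t=0$ elsewhere. The marginals agree on $\T$, but the means differ by $\delta/2$ at the middle of the gap. Hence $\AW(P,Q)\ge\delta/2$.

\medskip\noindent\emph{The logarithmic term.}
Suppose that $\varepsilon:=\eta/\sigma\le1$. Take $X_0=Y_0=0$, $\hat b=0$ and $b_t(x)=\alpha(t)x$, where
\[
a(t)=\min\{t,\varepsilon t^{-1/2}\},\qquad\alpha(t)=\frac{a(t)+ta'(t)}{2t\,(1+a(t))}.
\]
The numerator equals $2t$ for $t<\varepsilon^{2/3}$, and equals $a(t)/2\le t/2$ for $t>\varepsilon^{2/3}$. Thus $0\le\alpha\le1$ and $B\le1$. The function $v(t)=\sigma^2t(1+a(t))$ solves $v'=2\alpha v+\sigma^2$, so $\mu_t=\mathcal N(0,v(t))$. Since $\nu_t=\mathcal N(0,\sigma^2t)$,
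\[
W_2(\mu_t,\nu_t)=\sigma\sqrt t\,\big(\sqrt{1+a(t)}-1\big)\le\eta/2.
\]
Moreover $J(t)=\frac12\alpha(t)\sigma^2t\,a(t)\ge0$. For $t>\varepsilon^{2/3}$ we have $\alpha(t)\ge a(t)/(8t)$, and so $J(t)\ge\eta^2/(16t)$. By \eqref{eq:lowerJ},
\[
\AW(P,Q)^2\ge\tfrac1{60}\,\eta^2\log(\sigma/\eta).
\]

\medskip\noindent\emph{The power term.}
If $\eta>\sigma^k$, this term is at most $\eta$. Otherwise, put
\[
\beta=(\eta/\sigma^k)^{1/(k+2)}\le1,\qquad A=c_0\,\sigma^{k-1}\beta^{k+1},
\]
where $c_0\in(0,1/3]$ depends only on $k$. Take $\hat b(x)=-x/2$ and $b=\hat b+\varphi'$, where
\[
\varphi(x)=\frac{\sigma^2}{2}\log\Big(1+A\sin\frac{x}{\sigma\beta}\Big).
\]
Since $\sigma^2A=c_0(\sigma\beta)^{k+1}$ and $\sigma\beta\le1$, we have $|\varphi^{(j)}|\le C_kc_0$ for $1\le j\le k+1$. Choose $c_0$ so that this is at most $1/4$. The smoothness assumptions then hold, and $B\le1$. Start both processes from their invariant laws,
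\[
\nu=\mathcal N(0,\sigma^2),\qquad\mu(dx)=\Big(1+A\sin\frac{x}{\sigma\beta}\Big)\nu(dx).
\]

Let $\gamma=\mathcal N(0,1)$, and let $F$ have mean zero under $\gamma$. Integration by parts gives
\[
\int F(z)\sin(z/\beta)\,d\gamma=\beta\int\big(F'(z)-zF(z)\big)\cos(z/\beta)\,d\gamma\le\sqrt2\,\beta\,\|F'\|_{L^2(\gamma)}.
\]
Here we used $\|zF-F'\|_{L^2(\gamma)}^2=\|F\|_{L^2(\gamma)}^2+\|F'\|_{L^2(\gamma)}^2$ and the Gaussian Poincar\'e inequality. After rescaling by $\sigma$, inequality \eqref{eq:peyre} gives
\[
W_2(\mu,\nu)\le2\sqrt2\,\sigma A\beta=2\sqrt2\,c_0\eta\le\eta.
\]
On the other hand, $y\log(1+y)\ge\frac23y^2$ for $|y|\le\frac12$. Hence
\[
J(t)\ge\frac{\sigma^2A^2}{3}\int\sin^2(z/\beta)\,d\gamma=\frac{\sigma^2A^2}{6}\big(1-e^{-2/\beta^2}\big)\ge\frac{\sigma^2A^2}{8}.
\]
By \eqref{eq:lowerJ},
\[
\AW(P,Q)\ge\frac{\sigma A}{\sqrt{20}}=\frac{c_0}{\sqrt{20}}\,\sigma^{\frac k{k+2}}\eta^{\frac{k+1}{k+2}}.
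\]
The largest of the four lower bounds is at least $c\,(\omega_k(\eta,\sigma)+\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Let $X,Y$ be the one-dimensional example from part (i) with $\eta/2$ in place of $\eta$, and let $P,Q$ be its path laws. Both processes have bounded fourth moments on $[0,1]$. We append a coordinate that records the noise but is almost invisible in the marginals. Let $U\sim\mathcal N(0,R^2)$ be independent of everything else, and define
\[
V_t=U+\sigma W_t,\qquad\bar X_t=(X_t,V_t),\qquad\bar Y_t=(Y_t,V_t).
\]
These processes solve \eqref{eq:pair} with $\Sigma=\sigma(1,1)^\top$ and gradient drifts satisfying the required bounds. Denote their path laws by $\bar P$ and $\bar Q$.

\medskip\noindent\emph{The snapshots match.}
Shifting $\mathcal N(0,R^2)$ by $z$ changes it by at most $|z|/(2R)$ in total variation. Hence $\mathrm{Law}(\bar X_t)$ and $\mu_t\otimes\mathrm{Law}(V_t)$ are both within $1/(2R)$ of $\mathrm{Law}(X_t,U)$. These two laws have the same second marginal. They can therefore be coupled so that the second coordinates agree and the first coordinates differ with probability at most $1/R$. By the Cauchy--Schwarz inequality,
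\[
W_2^2\big(\mathrm{Law}(\bar X_t),\,\mu_t\otimes\mathrm{Law}(V_t)\big)\le4R^{-1/2}\big(\E|X_t|^4\big)^{1/2}.
\]
The same holds for $\bar Y_t$. For large $R$, the snapshots of $\bar X$ and $\bar Y$ are thus $\eta$-matching.

\medskip\noindent\emph{The paths are far apart.}
Take any coupling of $\bar P$ and $\bar Q$, and put $\varepsilon=\sup_t\|\bar X_t-\bar Y_t\|$. The noises $N_t$ and $N'_t$ driving the first coordinates are the increments of the second coordinates from time zero. Hence $\|N_t-N'_t\|\le2\varepsilon$. Let $Y'$ solve
\[
Y'_t=X_0+\int_0^t\hat b_r(Y'_r)\,dr+N_t.
\]
Gr\"onwall's inequality gives $\|Y'_t-Y_t\|\le3e\varepsilon$, and so $\|X_t-Y'_t\|\le(1+3e)\varepsilon$.

Now replace the initial value of $Y'$ by a variable with law $\nu_0$ that is optimally coupled with $X_0$, the pair being independent of $N$. This changes $Y'_t$ by at most $eW_2(\mu_0,\nu_0)\le e\varepsilon$ in norm, and it produces a synchronous coupling of $P$ and $Q$. Therefore
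\[
\AW(P,Q)\le(1+4e)\,\W(\bar P,\bar Q).
\]
The claim follows from part (i), because $\omega_k(\eta/2,\sigma)\ge\frac12\omega_k(\eta,\sigma)$.
\end{proof}

\end{document}
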